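# Convergence and Speed of the Accelerated Gauss-Seidel Procedure for Markov Control Problems with Two-Way Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the accelerated (over-relaxed) Gauss-Seidel procedure of Kushner and Kleinman. Under a local condition on the transition probabilities and acceleration factors, it converges from every starting point, and its worst asymptotic rate equals that of the linear iteration at the slowest optimal control. The condition is sharp for rings in the limit of small absorption. Without an added condition, the Kushner-Kleinman theorem is false.

For their degenerate diffusion example with mesh $h$, under a stated rule for the boundary and target, the worst-case gain over Gauss-Seidel is at least of order $h^{-1/2}/\log(1/h)$. For nearest-neighbor approximations to exit problems with constant isotropic noise and any bounded controlled drift, a suitable constant factor gives convergence in $O(h^{-1}\log(1/h))$ sweeps, in lexicographic or red-black order.

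## 1. Introduction

Consider a controlled Markov chain with states $0,1,\dots,N$, stopped on arrival at the target $0$. In state $i$, an action $\alpha\in U_i$ costs $k(i,\alpha)$ and leads to $j$ with probability $p_{ij}(\alpha)$. For a control $u=(u_1,\dots,u_N)$, put $R(u)=\{p_{ij}(u_i);\ 1\le i,j\le N\}$. As in [1], we assume throughout:

**(C1)** Each $U_i$ is a compact metric space, on which $k(i,\cdot)$ and $p_{ij}(\cdot)$ are continuous.

**(C2)** Under every control, the target can be reached from every state. Equivalently, the spectral radius $\rho(R(u))$ is less than one.

The least expected total cost $V$ solves

$$V_i=\min_{\alpha\in U_i}\Big[\sum_{j=1}^N p_{ij}(\alpha)V_j+k(i,\alpha)\Big].\tag{1}$$

The optimal controls $\bar u$ are those attaining the minimum in every row. They form a compact product set.

Kushner and Kleinman [1] proposed three over-relaxed iterations for (1). Their Theorem 1 asserts that $\limsup_n V_i^n\le V_i$ whenever the iteration matrix at $\bar u$ has spectral radius less than one. They suggested that this hypothesis might also imply convergence. The accelerated Gauss-Seidel procedure (AGS) performed best in their experiments, but they could prove its convergence only under a restrictive max norm condition.

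The proof of their theorem multiplies inequalities by matrices which can have negative entries, and the statement itself needs correction. We prove the following for the unmodified AGS.

* Under the local condition (M) of Section 4, the one-sided assertion improves to global geometric convergence with an exact rate. The spectral radius hypothesis becomes a conclusion (Theorem 1).
* For rings with small absorption, (M) gives the right threshold. Beyond it, both the assertion and the conjecture of [1] fail (Theorem 2).
* For two classes of discretized diffusions, factors tending to $2$ are admissible and save a power of the mesh size (Theorems 3 and 4). The first class has noise in one coordinate and allows any ordering. The second has constant isotropic noise and requires a consistent ordering. Neither requires discounting or a small drift.

Below, $\|\cdot\|$ is the max norm, $\mathbf 1$ is the vector of ones, and $\le$ is understood componentwise.

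## 2. The Accelerated Procedure

Let $\Omega=\operatorname{diag}(\omega_i)$, with $\omega_i\ge1$. One sweep of the AGS computes, for $i=1,\dots,N$,

$$V_i^{n+1}=\omega_i\min_{\alpha}\Big[\sum_{j<i}p_{ij}(\alpha)V_j^{n+1}+\sum_{j\ge i}p_{ij}(\alpha)V_j^n+k(i,\alpha)\Big]+(1-\omega_i)V_i^n.\tag{2}$$

Sums omit the target unless otherwise indicated. Let $u_i^n$ attain the minimum in (2). The choice $\Omega=I$ is the Gauss-Seidel procedure (GS).

Write $R(u)=L(u)+M(u)$, where $L(u)$ is the strictly lower triangular part, and put

$$G(u)=(I-\Omega L(u))^{-1},\qquad Q_\Omega(u)=G(u)(\Omega M(u)+I-\Omega).$$

Let $e^n=V^n-V$. When state $i$ is updated, the current error is $\xi=(e_1^{n+1},\dots,e_{i-1}^{n+1},e_i^n,\dots,e_N^n)$. The difference between the minima in (2) and (1) is at least $\sum_jp_{ij}(u_i^n)\xi_j$ and at most $\sum_jp_{ij}(\bar u_i)\xi_j$. Hence there are vectors $g,g'\ge0$ with

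$$e^{n+1}=Q_\Omega(u^n)e^n+G(u^n)g=Q_\Omega(\bar u)e^n-G(\bar u)g'.\tag{3}$$

Let $\mathcal R$ be the set of matrices whose $i$th row is a convex combination of $i$th rows of the $R(u)$, for each $i$. The same two bounds give a matrix $R_n\in\mathcal R$ for which

$$e_i^{n+1}=\omega_i(R_n\xi)_i+(1-\omega_i)\xi_i.\tag{4}$$

Two ranges of convergence are familiar for $\Omega=\omega I$. A weighted max norm argument covers $\omega<2/(1+\max_u\rho(R(u)))$; compare [2]. This range shrinks to $\omega=1$ as the mesh of a diffusion model is refined. Reetz [3] and later authors [4] use factors with $\omega(1-p_{ii}(\alpha))\le1$, for which all coefficients in (4) are nonnegative. This allows no acceleration if some $p_{ii}(\alpha)=0$.

For the related momentum methods, square-root gains are proved in [5], [6] for a fixed control, under conditions on the spectrum. Convergence of the nonlinear Nesterov iteration for large classes of control problems is posed as an open problem in [6]. Lee [7] obtains a strict gain for the nonlinear heavy-ball iteration with sufficiently small momentum, under a joint spectral radius hypothesis.

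## 3. The Linear Problem

Two standard facts will be needed. For a scalar factor $1\le\omega<2$, put

$$\varepsilon=(2-\omega)/\omega.$$

Consider the iteration $x'=\omega\mu_1y+(1-\omega)x$, $y'=\omega\mu_2x'+(1-\omega)y$, and let $m=\mu_1\mu_2$. Its characteristic polynomial is Young's polynomial [8]

$$(\lambda+\omega-1)^2-\lambda\omega^2m.\tag{5}$$

The values at $1$ and $-1$ are $\omega^2(1-m)$ and $\omega^2(\varepsilon^2+m)$, and the product of the roots is $(\omega-1)^2<1$. Thus both roots lie inside the unit circle if $-\varepsilon^2<m<1$. If $m<-\varepsilon^2$, one root is less than $-1$ and the other lies inside the circle.

The second fact is Howard's policy improvement argument.

**Lemma 1.** *Let $A(u)$ be a continuous matrix function on a compact product set $W=W_1\times\dots\times W_N$. Suppose that row $i$ depends only on $u_i$, and that $A(u)^{-1}$ exists and is nonnegative on $W$. Then, for some $u^*\in W$, the vector $w=A(u^*)^{-1}\mathbf 1$ satisfies $A(u)w\ge\mathbf 1$ for all $u\in W$.*

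**Proof.** Choose $u^*$ to maximize the sum of the entries of $A(u)^{-1}\mathbf 1$. Suppose that $(A(u)w)_i<1$, and form $u'$ from $u^*$ by substituting $u_i$ for $u_i^*$. Then

$$A(u')^{-1}\mathbf 1-w=A(u')^{-1}(\mathbf 1-A(u')w)$$

is nonnegative and nonzero, contrary to the choice of $u^*$. Q.E.D.

With $A(u)=I-R(u)$, the lemma gives a vector $w^*>0$ such that

$$w^*-Rw^*\ge\mathbf 1\qquad(R\in\mathcal R).\tag{6}$$

The number $\tau=\|w^*\|$ is the largest mean time to the target, over all controls and initial states.

## 4. Analysis of the Nonlinear Iteration

A sweep need not preserve the usual order. However, if the chain can step from $i$ to $k$ and back, the current value at $k$ contains a positive multiple of the old value at $i$. This can offset the negative term in (2). The following condition says that it does.

**(M)** There are numbers $c_{ij}\in[0,1]$, with $c_{ii}=0$, such that for all $1\le i,j\le N$ and $\alpha\in U_i$,

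$$c_{ij}\le\omega_ip_{ij}(\alpha),\qquad s_{ij}(\alpha):=\omega_i\Big[p_{ii}(\alpha)+\sum_kp_{ik}(\alpha)c_{ki}\Big]-(\omega_i-1)-c_{ij}c_{ji}\ge0.$$

The condition involves neither the costs nor the ordering. The choice $c_{ij}\equiv0$ gives Reetz's range.

Over-relaxed lattice Boltzmann schemes are likewise known to be monotone in auxiliary variables; see [9] and its references. The threshold in Theorem 2 has the same form as the single-relaxation bound there. Also, the reduction from arbitrary switching to a fixed control in part (b) below is known for nonnegative matrices with independently chosen rows [10].

**Theorem 1.** *Assume (M). Then the following hold for any ordering of the states.*

*(a) For every control $u$,*

$$1-\rho(Q_\Omega(u))\ge(\min_i\omega_i)\,[1-\rho(Q_I(u))]>0.$$

*(b) For every $V^0$ and every optimal $\bar u$,*

$$Q_\Omega(u^{n-1})\cdots Q_\Omega(u^0)e^0\le e^n\le Q_\Omega(\bar u)^ne^0.\tag{7}$$

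*For each $\lambda>\max_u\rho(Q_\Omega(u))$, there is a constant $C$, independent of the costs and of $V^0$, with $\|e^n\|\le C\lambda^n\|e^0\|$. In particular, $V^n\to V$.*

*(c) The asymptotic rate is given by*

$$\max_{V^0}\ \limsup_n\|V^n-V\|^{1/n}=\max_{\bar u\ \mathrm{optimal}}\rho(Q_\Omega(\bar u)).$$

**Proof.** Write $Q=Q_\Omega$, and let $\delta_{jk}$ be the Kronecker symbol. For any vector $\xi$, any action and any $i,j$, direct expansion gives

$$\omega_i\sum_kp_{ik}\xi_k+(1-\omega_i)\xi_i-c_{ij}\xi_j=\sum_{k\ne i}(\omega_ip_{ik}-c_{ij}\delta_{jk})(\xi_k-c_{ki}\xi_i)+s_{ij}\xi_i.\tag{8}$$

By (M), the coefficients $\omega_ip_{ik}-c_{ij}\delta_{jk}$ and $s_{ij}$ are nonnegative. Define

$$\mathcal C=\{x:\ x_i\ge c_{ij}x_j\text{ whenever }j\le i\}.$$

Taking $j=i$ shows that this closed convex cone lies in the nonnegative orthant. Its interior contains $(1,2,\dots,N)$. Write $x\preceq y$ for $y-x\in\mathcal C$.

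*The cone is invariant.* Let $x\in\mathcal C$, $g\ge0$ and $z=Q(u)x+G(u)g$. We show by induction on $i$ that, with $\xi=(z_1,\dots,z_{i-1},x_i,\dots,x_N)$,

$$z_i-c_{ij}\xi_j\ge g_i\qquad\text{for all }j.\tag{9}$$

The left side of (8) equals $z_i-g_i-c_{ij}\xi_j$. For $k<i$, the induction hypothesis gives $\xi_k-c_{ki}\xi_i=z_k-c_{ki}x_i\ge0$. For $k>i$, we have $\xi_k-c_{ki}\xi_i\ge0$ because $x\in\mathcal C$. Finally, $\xi_i\ge0$. This proves (9).

Consequently $Q(u)\mathcal C\subset\mathcal C$. Moreover, $G(u)$ maps nonnegative vectors into $\mathcal C$, and positive vectors into its interior. By (3),

$$Q(u^n)e^n\preceq e^{n+1}\preceq Q(\bar u)e^n.\tag{10}$$

Since each $Q(u)$ preserves $\preceq$, these inequalities can be iterated. This gives (7).

*Part (a).* Fix $u$, and let $w=(I-R(u))^{-1}\mathbf 1>0$. With $\xi=w$, the left side of (8) is $w_i-c_{ij}w_j-\omega_i$.

Suppose that $w_i-c_{ij}w_j<0$ for some pair, and choose such a pair with $w_i$ least. By (8), some $k$ has $w_k-c_{ki}w_i<0$. Then $w_k<w_i$, a contradiction. So all these differences are nonnegative, and (8) gives $w_i-c_{ij}w_j\ge\omega_i$.

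Thus $w$ is interior to $\mathcal C$, as is $w-Qw=G\Omega\mathbf 1$. Hence $Qw\preceq\theta w$ for some $\theta\in(0,1)$. Every vector $x$ satisfies $-mw\preceq x\preceq mw$ for some $m$, and then $|Q^nx|\le m\theta^nw$. Therefore $\lambda:=\rho(Q)<1$.

A matrix leaving a closed, pointed, solid convex cone invariant has an eigenvector in that cone belonging to its spectral radius [11, Chapter 1]. Let $x\ge0$ be such an eigenvector of $Q$, and put $\mu=1-(1-\lambda)/\min_i\omega_i\ge\lambda$. Then

$$(\lambda L+M)x=x-(1-\lambda)\Omega^{-1}x\ge\mu x.$$

It follows that $Mx\ge\mu(I-L)x$, and so $Q_Ix\ge\mu x$. Since $Q_I\ge0$, we get $\rho(Q_I)\ge\mu$. Finally, $\rho(Q_I)<1$, since (M) holds for $\Omega=I$ with $c_{ij}\equiv0$.

*Part (b).* Let $W$ be a compact product set of controls, and let $\lambda>\max_W\rho(Q(u))$. Put

$$A(u)=\lambda(I-\Omega L(u))-(\Omega M(u)+I-\Omega).$$

Row $i$ depends only on $u_i$. For $u\in W$,

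$$A(u)^{-1}=\sum_{m\ge0}\lambda^{-m-1}Q(u)^mG(u).$$

This inverse maps nonnegative vectors into $\mathcal C$, and positive vectors into its interior. Lemma 1 therefore gives an interior point $w$ of $\mathcal C$ with $A(u)w\ge\mathbf 1$ on $W$. By continuity, $A(u)w\ge0$ on a neighborhood $W'$ of $W$. Since $\lambda w-Q(u)w=G(u)A(u)w$, we have $Q(u)w\preceq\lambda w$ on $W'$.

If $u^n$ and $\bar u$ lie in $W'$, then (10) yields

$$-mw\preceq e^n\preceq mw\quad\Longrightarrow\quad-m\lambda w\preceq e^{n+1}\preceq m\lambda w.\tag{11}$$

Take $W$ to be the set of all controls. At $n=0$, we can take $m$ to be a constant multiple of $\|e^0\|$. This proves (b).

*Part (c).* Now take $W$ to be the set of optimal controls. Since $V^n\to V$, every limit point of $u^n$ is optimal. Hence $u^n\in W'$ for large $n$, and (11) gives the upper bound on the rate.

For the lower bound, take $e^0=-w$, with $w$ interior to $\mathcal C$. By (7), $\|e^n\|\ge\|Q(\bar u)^nw\|$. For some $m$, every $x$ with $\|x\|\le1$ satisfies $-mw\preceq x\preceq mw$. Thus $\|Q(\bar u)^n\|\le m\|e^n\|$ for every optimal $\bar u$. Q.E.D.

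The next theorem shows that the range of factors in (M) cannot in general be enlarged.

**Theorem 2.** *Let $0<a<1/2$ and $\Omega=\omega I$. Consider problems whose states $1,\dots,N$ lie on a ring. Suppose that, under every action, each of the two neighbors has probability at least $a$, and together they have probability at least $\gamma$.*

*(a) If $1\le\omega<1/(1-a)$, then (M) holds whenever $\gamma$ is sufficiently close to $1$, depending only on $a$ and $\omega$.*

*(b) If $1/(1-a)<\omega<2$, then for every $\gamma<1$ sufficiently close to $1$ there is such a problem, with four states and a unique optimal control $\bar u$, in which $\rho(Q_\Omega(\bar u))<1$ but $\limsup_nV_1^n=+\infty$ for some $V^0$.*

**Proof.** For (a), take $c_{ij}=\omega a$ for neighbors, and $c_{ij}=0$ otherwise. Then (M) holds if $\omega^2a(\gamma-a)-\omega+1\ge0$. At $\gamma=1$, the left side is $(1-\omega a)(1-\omega(1-a))>0$.

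For (b), note that $\varepsilon<1-2a$. Fix $\gamma\in(2a+\varepsilon,1)$, and arrange the states in the cyclic order $1,3,2,4$. Action $\beta$ moves forward with probability $(\gamma+\beta)/2$, backward with probability $(\gamma-\beta)/2$, and otherwise to the target.

Allow two actions: $\beta_1=\varepsilon-s$ at cost $0$, and $\beta_2=\varepsilon+3s$ at cost $1$. For small $s>0$, all neighbor probabilities exceed $a$. Here $V=0$, and the only optimal action is $\beta_1$.

The minimum in (2) is $\gamma$ times the mean of the two neighboring values, plus $\phi(d)$. Here $d$ is the forward value minus the backward value, and

$$\phi(d)=\min(\beta_1d/2,\ \beta_2d/2+1).$$

Uniformly in $d$,

$$\phi(d)-\phi(-d)=(\varepsilon+s)d+O(1),\qquad\phi(d)+\phi(-d)=-2s|d|+O(1).$$

Put $D^n=(V_1^n-V_2^n,\ V_3^n-V_4^n)$ and $S^n=(V_1^n+V_2^n,\ V_3^n+V_4^n)$. Under the fixed control $\bar u$, these pairs follow the iteration of Section 3 with $m=-\beta_1^2$ and $m=\gamma^2$, respectively. Hence $\rho(Q_\Omega(\bar u))<1$.

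Under (2), however, $D^n$ follows that iteration with $\mu_1=-\mu_2=\varepsilon+s$, apart from a bounded forcing term. By (5), one eigenvalue is $-\Lambda<-1$, and the other has modulus less than one. An eigenvector for $-\Lambda$ is

$$v=\Big(1,\ \frac{\omega-1-\Lambda}{\omega(\varepsilon+s)}\Big).$$

Both $v$ and $\Lambda$ stay bounded as $s\to0$. If $D^0$ is a sufficiently large multiple of $v$, then $D^n=t(-\Lambda)^nv+O(1)$ with $t\ne0$.

The pair $S^n$ follows a stable iteration whose matrix is independent of $s$. Its forcing term has norm at most $Cs|t|\Lambda^n+O(1)$. Hence $\|S^n\|\le C's|t|\Lambda^n+O(1)$, with $C'$ independent of small $s$. Choose $s$ so that $C's<1$. Then $V_1^n=(S_1^n+D_1^n)/2$ is unbounded in both directions. Q.E.D.

The assertion of [1] also fails for its other two procedures, which coincide with the AGS when $N=1$. Take $\omega=3$, one action with $p_{11}=5/12$ and cost $0$, and another with $p_{11}=0$ and cost $1$. The iteration is

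$$V^{n+1}=\min(-3V^n/4,\ 3-2V^n),$$

and its multiplier at $\bar u$ is $-3/4$. Yet, for $x>6$, it takes $-x$ to $3x/4$ and then to $-(3x/2-3)$, so it is unbounded above.

## 5. Comparisons for Diffusion Models

**Noise in one coordinate.** Chains which approximate such a diffusion move mostly along lines of the grid. We describe this by the following condition, where $0<a<1/2$.

**(L)** The states $1,\dots,N$ are partitioned into lists, called lines. Write $i^-$ and $i^+$ for the predecessor and successor of $i$ in its line. At a last state, $i^+=i$. At a first state, either $i^-=0$ or $i^-=i$; in the latter case the line is called closed. For every $i$ and $\alpha$, both $p_{i,i^-}(\alpha)$ and $p_{i,i^+}(\alpha)$ are at least $a$.

The remaining transitions are arbitrary, and the lines need bear no relation to the order of the sweep.

**Theorem 3.** *Assume (L), and let $\Omega=\omega I$ with*

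$$1\le\omega\le\omega^*:=\frac2{1+\sqrt{1-4a^2}}.$$

*Put $c=\omega a$ and $\delta=1-c$. Suppose that the length $m$ of each closed line satisfies $c^{m-1}\le\delta$. Then (M) holds, and for all costs, orderings and starting vectors,*

$$\|e^n\|\le\frac4\delta\Big(1-\frac1{12\delta\tau+3/\delta}\Big)^n\|e^0\|.\tag{12}$$

*In contrast, GS started at $V-\mathbf 1$ needs at least $a^2\bar\tau/4$ sweeps to halve the error. Here $\bar\tau$ is the largest mean time to the target under an optimal control, and $\bar\tau=\tau$ if $k\equiv0$.*

**Proof.** The restriction on $\omega$ gives $\omega-1\le c^2$ and $c<1$. Take $c_{i,i^-}=c$ when $i$ is not first in its line, and all other $c_{ij}=0$. Then $c_{ij}c_{ji}=0$. At a last state, $\omega p_{ii}\ge c\ge c^2$. At any other state, $\omega p_{i,i^+}c_{i^+,i}\ge c^2$. Thus (M) holds.

Closed lines have length at least two, so always $i^-\ne i^+$. Give all vectors the value $0$ at the target. For $R\in\mathcal R$, we can write

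$$\omega(Rx)_i+(1-\omega)x_i=cx_{i^-}+c(x_{i^+}-cx_i)+(Bx)_i,\tag{13}$$

where

$$B_{ij}=\omega R_{ij}-c\,1_{\{j=i^-\}}-c\,1_{\{j=i^+\}}+(c^2+1-\omega)1_{\{j=i\}}.$$

The $N\times N$ matrix $B$ is nonnegative, and its row sums are at most $\delta^2$.

*Construction of weights.* Put $\phi_i=c^{\,l}$, where $l$ is the number of steps from $i$ to the last state of its line. By (13),

$$\omega(\phi-R\phi)_i\ge\begin{cases}\delta-\delta^2&\text{at a last state},\\-c\delta\phi_i-\delta^2\ge-2\delta^2&\text{at the first state of a closed line},\\-\delta^2&\text{otherwise.}\end{cases}$$

Let $X=4w^*+\delta^{-2}\phi$ and $\bar X=4\tau+\delta^{-2}\ge\|X\|$. By (6), $\omega(X-RX)_i$ is at least $2$ at every state, and at least $1+1/\delta$ at last states.

Working backward along each line, define

$$Y_i=1+cY_i^++\max_{R\in\mathcal R}(BX)_i,$$

where $Y_i^+=\delta X_i$ at a last state, and $Y_i^+=Y_{i^+}$ otherwise. We claim that

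$$Y_i\le\delta\bar X+1/\delta,\qquad Y_i+cX_{i^-}\le X_i-1/\delta.\tag{14}$$

The first inequality follows by induction from

$$1+c(\delta\bar X+1/\delta)+\delta^2\bar X=\delta\bar X+1/\delta.$$

For the second, apply (13) to $X$, with the maximizing $R$. At a last state, this gives $Y_i+cX_{i^-}=1+X_i-\omega(X-RX)_i\le X_i-1/\delta$. At any other state, the induction hypothesis is $Y_{i^+}\le X_{i^+}-cX_i-1/\delta$. Hence

$$Y_i+cX_{i^-}\le1-c/\delta+X_i-2=X_i-1/\delta.$$

Now put $\hat X_i=X_i+\bar X$, $\hat Y_i=Y_i+\delta\bar X$ and $\hat Y_i^+=Y_i^++\delta\bar X$, for $i\ge1$. Then

$$\bar X\le\hat X_i\le2\bar X,\qquad\delta\bar X\le\hat Y_i\le3\delta\bar X.$$

With $\theta=1/(3\delta\bar X)$, we obtain

$$\begin{aligned}c\hat Y_i^++(B\hat X)_i&\le\hat Y_i-1\le(1-\theta)\hat Y_i,\\ \hat Y_i+c\hat X_{i^-}&\le\hat X_i-1/\delta\le(1-\theta)\hat X_i.\end{aligned}\tag{15}$$

*Contraction.* Let $\xi$ be the current error. For each $i$ which is not first in its line, record $y_i=\xi_i-c\xi_{i^-}$ initially and immediately after each update of $i$.

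Updates of any two distinct states alternate. Thus, when a state $i$ which is not last is about to be updated, $\xi_{i^+}-c\xi_i$ equals the recorded number $y_{i^+}$. At a last state, it equals $\delta\xi_i$.

Suppose that $|y_j|\le K\hat Y_j$ for all recorded numbers, and $|\xi_j|\le K\hat X_j$ for all $j$. By (4), (13) and (15), the new values of $y_i$ and $\xi_i$ satisfy these bounds with $(1-\theta)K$ in place of $K$. Each complete sweep therefore multiplies the bound by $1-\theta$. Initially we may take $K=2\|e^0\|/(\delta\bar X)$. This proves (12).

*The bound for GS.* Fix an optimal control attaining $\bar\tau$, and write $R$, $L$ and $Q=Q_I$ for its matrices. Then $Q\ge0$ and $Q\mathbf 1\le\mathbf 1$. By (7), $e^n\le-Q^n\mathbf 1$. If $\|e^n\|\le1/2$, then $\|Q^n\|\le1/2$, and so $\|(I-Q)^{-1}\mathbf 1\|\le2n$.

Now $(I-Q)^{-1}\mathbf 1=(I-R)^{-1}f$, where $f=(I-L)\mathbf 1\ge0$. If $i^+\ge i$, then $f_i\ge a$. If $i^+<i$, then $f_{i^+}\ge a$, so $(Rf)_i\ge a^2$. Consequently

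$$2(I-R)^{-1}f\ge(I-R)^{-1}(f+Rf)\ge a^2(I-R)^{-1}\mathbf 1,$$

and $4n\ge a^2\bar\tau$. Q.E.D.

**The example of Kushner and Kleinman.** The system in [1] is

$$dx_1=x_2\,dt,\qquad dx_2=\alpha\,dt+\sigma\,dz,\qquad|\alpha|\le1,$$

confined to a box. Let the box have $|x_2|\le\ell$, and take a mesh $h<\sigma^2$ which divides $\ell$. Put $q=\sigma^2+h|x_2|$. The approximating chain moves up or down with probabilities $(\sigma^2\pm h\alpha)/(2q)$. With probability $h|x_2|/q$ it moves horizontally, in the direction of the sign of $x_2$.

The boundary rule is not fully specified in [1]. We use the rule that a move out of the box is replaced by staying in place. The target may be any nonempty set of nodes which meets each column in consecutive nodes or not at all.

The parts of a column above and below the target, listed away from it, are lines. A column which misses the target is a closed line. Condition (C2) holds because all nodes communicate when the target is ignored. Condition (L) holds with

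$$a=\frac{\sigma^2-h}{2(\sigma^2+h\ell)}.$$

At $\omega=\omega^*$, we have $\omega=1+c^2$ and $\delta^2=\omega(1-2a)$. Thus both $\delta$ and $2-\omega^*$ are of order $\sqrt h$. For small $h$, the length condition holds throughout $[1,\omega^*]$, since $c^{2\ell/h}\le e^{-2\ell\delta/h}\le\delta$.

Suppose that some node stays a fixed distance from the target as $h\to0$, so that $\tau\ge\text{const}/h$. By (12), the AGS with $\omega=\omega^*$ reduces the error by a factor $r\ge2$ in

$$O\big(\sqrt h\,\tau\log(r/h)\big)$$

sweeps, for all costs and orderings. In the worst case over costs and starting vectors, GS needs a constant multiple of $\tau$ sweeps to halve the error. The worst-case gain for a fixed error reduction is thus at least of order $h^{-1/2}/\log(1/h)$.

**Noise in every coordinate.** Here we do not use (M). We follow Garabedian's interpretation of over-relaxation as a damped wave equation [12]. Rates for such equations are proved in [13] for variational problems, and acceleration for nonvariational elliptic equations is studied in [14]. Our method is to compare the wave recursion with an implicit parabolic recursion, and then to use a small-gain argument.

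Let $P$ be a fixed substochastic $N\times N$ matrix, and put $P_{i0}=1-\sum_jP_{ij}$. Suppose that $\pi_iP_{ij}=\pi_jP_{ji}$ for a positive probability vector $\pi$. Write $\langle x,y\rangle=\sum_i\pi_ix_iy_i$, with norm $\|\cdot\|_\pi$. For some $b\ge1$ and $0<\eta<1$, assume:

**(D1)** The ordering is consistent. That is, there are integers $s(i)\in[1,S]$ such that $P_{ij}>0$ implies $j\ne i$ and $s(j)-s(i)=\operatorname{sign}(j-i)$, for $1\le i,j\le N$.

**(D2)** For all $i$ and $\alpha$, we have $p_{ij}(\alpha)=0$ whenever $P_{ij}=0$, and

$$\sum_{0\le j\le N,\ P_{ij}>0}\frac{(p_{ij}(\alpha)-P_{ij})^2}{P_{ij}}\le b\eta.$$

**(D3)** $\|P\|_\pi\le1-\eta$, and every product of $m$ members of $\mathcal R$ has $\pi$-norm at most $b(1-\eta)^m$.

The constant $b$ may be arbitrarily large. This is what permits an arbitrary bounded drift.

**Theorem 4.** *Assume (D1)-(D3), and let $\Omega=\omega I$ with $\omega=2/(1+\varepsilon)$. There is a constant $C\ge1$, depending only on $b$, such that $C\sqrt\eta\le\varepsilon\le1$ implies*

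$$\|e^n\|_\pi\le\frac C\eta\exp\Big(-\frac{\eta(2n-S)}{4\varepsilon}\Big)\|e^0\|\tag{16}$$

*for all costs and starting vectors.*

**Proof.** *Step 1. A two-step recursion.* Put $z_i^{s(i)+2n}=e_i^n$ for $n\ge0$, and $z_i^t=0$ at all other integer times. By (4), (D1) and (D2),

$$\tfrac{1+\varepsilon}2z^{t+1}+\tfrac{1-\varepsilon}2z^{t-1}=P_tz^t+g^t,\qquad P_t\in\mathcal R.$$

The matrices and the forcing term are chosen as follows.

* If $t+1=s(i)+2(n+1)$ with $n\ge0$, row $i$ of $P_t$ is that of $R_n$.
* At earlier times of the same parity, it is that of $R_0$.
* If $t\equiv s(i)\pmod2$, every admissible $i$th row annihilates $z^t$. We then give $P_t$ the same $i$th row as $P_{t-1}$.
* The term $g_i^t$ vanishes except at $t=s(i)-1$. There it introduces the initial value, and $|g_i^t|\le2\|e^0\|$.

Put $E_t=P_t-P$. By construction, $E_tz^{t-1}=E_{t-1}z^{t-1}$, and this vector and $E_tz^t$ have disjoint supports. With $y^t=z^t+z^{t-1}$ and $f^t=E_tz^t+g^t$, we obtain

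$$\tfrac{1+\varepsilon}2y^{t+1}+\tfrac{1-\varepsilon}2y^{t-1}-Py^t=f^t+f^{t-1}=E_ty^t+g^t+g^{t-1}.\tag{17}$$

Let $D=(I-P)^{1/2}$ and $\beta=\sqrt{2b\eta}$. By convexity, (D2) holds for the rows of $P_t$. Extend these rows to the target, and put $x_0=0$. Then $(E_tx)_i=\sum_{j=0}^N(E_t)_{ij}(x_j-x_i)$. The Schwarz inequality and reversibility give

$$\|E_tx\|_\pi^2\le b\eta\sum_i\pi_i\sum_{j=0}^NP_{ij}(x_j-x_i)^2\le\beta^2\|Dx\|_\pi^2.\tag{18}$$

In particular, the disjointness of supports gives $\|f^t\|_\pi\le\beta\|Dy^t\|_\pi+\|g^t\|_\pi$.

*Step 2. Comparison with an implicit recursion.* Put $\nu=\eta/(4\varepsilon)$ and $\kappa=e^\nu$. Since $\eta\le\varepsilon^2\le1$,

$$\nu\le\varepsilon/4,\qquad\nu^2\le\eta/16,\qquad\kappa-1\le4\nu/3,\qquad\varepsilon(\kappa-1)\le\eta/3.$$

For a fixed $T$, use the norm

$$[x]=\Big(\sum_{t=0}^T\kappa^{2t}\|x^t\|_\pi^2\Big)^{1/2}$$

on sequences which vanish for $t<0$. Define such a sequence $v$ by

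$$\varepsilon(v^t-v^{t-1})+(I-P)v^t=f^t+f^{t-1}.$$

We claim that, with an absolute constant $C_0$,

$$[D(y-v)]\le(C_0/\varepsilon)[f].\tag{19}$$

The recursions for $y$ and $v$ are causal, so in proving (19) we may replace $f^t$ by zero for $t>T$. Diagonalize $P$, and take the transform $\sum_tx^t\zeta^{-t}$. For an eigenvalue $\mu$, the two transfer functions are $(1+\zeta^{-1})/(\psi-\mu)$ and $(1+\zeta^{-1})/(\chi-\mu)$, where

$$\psi=\tfrac{1+\varepsilon}2\zeta+\tfrac{1-\varepsilon}2\zeta^{-1},\qquad\chi=1+\varepsilon(1-\zeta^{-1}),\qquad\chi-\psi=-\frac{(1+\varepsilon)(1-\zeta)^2}{2\zeta}.$$

Let $|\mu|\le1-\eta$ and $\zeta=e^{-\nu+\mathrm i\theta}$. Then

$$\psi=(\cosh\nu-\varepsilon\sinh\nu)\cos\theta+\mathrm i(\varepsilon\cosh\nu-\sinh\nu)\sin\theta.$$

The two coefficients are at least $1-\eta/3$ and $\varepsilon/2$, respectively. If $|\sin\theta|<\nu$, then $|\cos\theta|\ge1-\eta/16$, and so $|\operatorname{Re}(\psi-\mu)|\ge\eta/2=2\varepsilon\nu$. In all cases, therefore,

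$$|\psi-\mu|\ge\tfrac\varepsilon2\max(|\sin\theta|,\nu)\ge\tfrac\varepsilon8|1-\zeta^2|.\tag{20}$$

When $\mu=0$, the roots of $\zeta(\psi-\mu)$ have modulus $\sqrt{\omega-1}\le e^{-\varepsilon}<1/\kappa$. By (20), they cannot cross the circle $|\zeta|=1/\kappa$ as $\mu$ varies. The zero $\varepsilon/(\varepsilon+1-\mu)$ of $\chi-\mu$ also lies inside this circle. By Parseval's identity, it suffices to show that

$$\Phi:=\frac{\sqrt{1-\mu}\,|1+\zeta^{-1}|\,|\chi-\psi|}{|\psi-\mu|\,|\chi-\mu|}\le\frac{C_0}\varepsilon$$

on the circle.

Put $d=|1-\zeta|$ and $\Delta=|\chi-\mu|$. The real part of $\chi-\mu$ is at least $1-\mu-\eta/3$. Hence

$$1-\mu\le3\Delta/2,\qquad\varepsilon d\le\Delta+1-\mu\le5\Delta/2.$$

Also $d^2/2\le|\chi-\psi|\le\kappa d^2$. If $d^2\le4\Delta$, then (20) gives

$$\Phi\le\frac{8\kappa^2d\sqrt{1-\mu}}{\varepsilon\Delta}\le\frac{20\kappa^2}\varepsilon.$$

If $d^2>4\Delta$, then $|\psi-\mu|\ge|\chi-\psi|/2$ and $\sqrt{1-\mu}\le d$. In this case,

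$$\Phi\le2(1+\kappa)d/\Delta\le5(1+\kappa)/\varepsilon.$$

Since $\kappa\le4/3$, this proves (19).

*Step 3. Stability of the implicit recursion.* By (17),

$$\varepsilon(v^t-v^{t-1})+(I-P_t)v^t=q^t,\qquad q^t:=E_t(y^t-v^t)+g^t+g^{t-1}.\tag{21}$$

Thus $v^t=J_t(v^{t-1}+q^t/\varepsilon)$, where

$$J_t=\sum_{m\ge0}\varepsilon(1+\varepsilon)^{-m-1}P_t^{\,m}.$$

Expanding and using (D3), we see that any product of $r$ of the $J_t$ has norm at most $b(\varepsilon/(\varepsilon+\eta))^r$. Summation of the resulting convolution gives

$$[v]\le\frac{b}{\eta-\varepsilon(\kappa-1)}[q]\le\frac{3b}{2\eta}[q].$$

Take the inner product of (21) with $\kappa^{2t}v^t$, and sum over $t$. By (18),

$$[Dv]^2\le\beta[v][Dv]+[v][q]+\tfrac\eta3[v]^2.$$

The last two inequalities imply $[Dv]\le C_1\eta^{-1/2}[q]$, where $C_1$ depends only on $b$.

*Step 4. Conclusion.* By (18), $[q]\le\beta[D(y-v)]+3[g]$. Combining this with (19), Step 3 and the bound on $f$, we get

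$$[Dy]\le(1+C_1\sqrt{2b})\frac{C_0}\varepsilon\big(\beta[Dy]+[g]\big)+3C_1\eta^{-1/2}[g].$$

If $\varepsilon\ge C\sqrt\eta$, with $C$ sufficiently large in terms of $b$, the coefficient of $[Dy]$ on the right is at most $1/2$. Then

$$[y]\le\eta^{-1/2}[Dy]\le C_2\eta^{-1}[g],$$

where $C_2$ depends only on $b$. Finally, $[g]\le2\kappa^S\|e^0\|$, and $\kappa^{2n}\|e^n\|_\pi\le[y]$ for $T\ge S+2n$. This proves (16). Q.E.D.

**An exit problem.** Let the states be the points of $h\mathbb Z^d$ in a fixed bounded set $\mathcal O$, with absorption on leaving $\mathcal O$. Suppose that the chain moves only to the $2d$ nearest neighbors, each with a probability within $\Lambda h$ of $1/(2d)$, where $\Lambda$ is any fixed number. The usual central and upwind approximations to $dx=f(x,\alpha)\,dt+\sigma\,dz$ have this form when $f$ is bounded and $\sigma>0$ is a constant scalar.

**Corollary.** *For this exit problem, use the lexicographic or the red-black ordering. There are constants $C$ and $h_0>0$, depending only on $\mathcal O$, $d$ and $\Lambda$, such that for $h<h_0$ the AGS with $\omega=2/(1+Ch)$ reduces the max norm error by a factor $r\ge2$ in $O(h^{-1}\log(r/h))$ sweeps. The bound is uniform in the costs and the starting vector.*

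**Proof.** Let $P$ be the matrix of the absorbed simple random walk, and let $\pi$ be uniform. Condition (D1) holds with $S=O(1/h)$: take $s(i)$ to be the shifted sum of the lattice coordinates, or the color. The sum in (D2) is at most $\beta_0^2:=(2d\Lambda h)^2$, since merging the exterior nodes into one target cannot increase it.

To verify (D3), put $F(x)=e^{\Theta x_1}$. One step multiplies the expectation of $F$ by at least

$$1+(1/d-2\Lambda h)(\cosh\Theta h-1)-2\Lambda h\sinh\Theta h.$$

This is at least $1+h^2$ for a sufficiently large fixed $\Theta$ and all small $h$. Let $\bar F$ be the supremum of $F$ on the unit neighborhood of $\mathcal O$, and put

$$w=2\bar F-F,\qquad\eta=h^2\inf_{\mathcal O}F/(2\bar F).$$

Then $Rw\le(1-\eta)w$ for $R\in\mathcal R\cup\{P\}$. Products of $m$ such matrices therefore have max norm at most $2(1-\eta)^m$. Since $P$ is symmetric, $\|P\|_\pi\le1-\eta$.

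The Schwarz inequality gives $(Rx)^2\le(1+\beta_0^2)P(x^2)$, with squares taken componentwise. For a product $\Pi$ of $m$ members of $\mathcal R$, it follows that

$$(\Pi x)^2\le(1+\beta_0^2)^mP^m(x^2).$$

Thus $\|\Pi\|_\pi=O(1)$ for $m\le m_0:=\lceil h^{-2}\rceil$.

The $m$-step probabilities of the simple random walk are $O(m^{-d/2})$ [15, Chapter 2], and $N=O(h^{-d})$. For $m=m_0$, we therefore have $\|\Pi x\|\le O(1)\|x\|_\pi$. For a longer product, apply the max norm bound to the remaining factors. Since $(1-\eta)^{-m_0}$ is bounded, (D2) and (D3) hold with $b$ independent of $h$.

Now apply (16) with $\varepsilon=Ch$, and use $\|e^n\|\le\sqrt N\|e^n\|_\pi$. Q.E.D.

The power of $h$ in the corollary cannot be improved by another constant factor $\omega$. Already for the uncontrolled walk in a cube, the best spectral radius is $1-\Theta(h)$, while that of GS is $1-\Theta(h^2)$ [8].

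## Conclusions

Stability of the linear iteration at the optimal control does not by itself make the AGS converge, or even keep it bounded above. Under (M), the AGS converges globally, with the worst asymptotic rate predicted by the linear theory. For the two classes of diffusion models in Section 5, it also gains a power of the mesh size over GS in the worst case.

Condition (M) is sufficient, and is not claimed to be necessary for an individual problem. The corollary does not cover controlled noise intensities. No positive result is claimed here for the other two procedures of [1].
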